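\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\rse}{\rho_{SE}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Strictest Effective Misinformation Regulation on General Networks and Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dominant platform that limits the deceitfulness of a news source risks losing the source, and part of its audience, to an unregulated competitor. Sasaki and Langbort expressed the strictest sustainable limit through the source's outside option and evaluated it on chains and regular trees. For stochastic block models, they gave a sufficient condition under three assumptions on how users migrate. This article computes the limit exactly, in polynomial time, on every finite network with heterogeneous users. It then treats large block models with a fixed number of communities of comparable size, with no assumption on migration. When mean degrees are bounded and the source lies in the giant component, complete truthfulness is enforceable with probability tending to one if and only if $p\lambda\ge1$, where $p$ is the diffusiveness of news and $\lambda$ is the branching rate of the network. This threshold is the same for all fixed interaction qualities, provided that of the dominant platform is positive. When degrees diverge and the qualities scale inversely with them, truthfulness is enforceable with high probability at subpolynomial degrees. At polynomial degrees, with the same scaling and identical users, the strictest regulation is asymptotically given by a finite recursion on distance shells. For weakly linked dense communities, the recursion has a closed form, which shows that the earlier condition is not tight.
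\end{abstract}

\begin{IEEEkeywords}
Content moderation, Network games, Platform competition, Random graphs
\end{IEEEkeywords}

\section{Introduction}

A news source that is sanctioned by one social media platform can reappear on another. Communities banned from Reddit, for instance, have regrouped on sites of their own \cite{ribeiro}. How strict a platform can afford to be therefore depends on how large an audience the source could reach after leaving.

Sasaki and Langbort \cite{SL22,SL24} model this situation with a Bayesian persuader \cite{KG} and networked users who choose between two platforms. Their main result \cite[Prop.~2]{SL24} expresses the strictest effective regulation $\rse$ through the sender's best utility $U_\B^*$ on the alternative platform. The network enters through $U_\B^*$, which they evaluate on linear networks, star chains and regular trees. For stochastic block models, they give a sufficient condition for $\rse=0$ \cite[Prop.~10]{SL24}. It assumes that communities move as units, that they move in a known order, and that the first mover of a community has one friend among the earlier communities. The first assumption is supported by simulation, and the reception probabilities inserted in the condition are derived heuristically. The aim of this article is to determine $\rse$ without such assumptions.

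Competition in moderation policies is also studied by Dwork et al.\ \cite{dwork}, in a different model. Our analysis is closer to the literature on threshold contagion. Morris \cite{morris} characterizes contagion by cohesive sets. Lelarge \cite{lelarge} analyzes cascades on sparse random graphs, and community structure is considered in \cite{JS,moharrami,torrisi}. In these works, an agent's choice depends only on the choices of her neighbors. Here it also depends on her distance from the sender \emph{through the users who have already moved}, and the sender's utility depends on these distances too. We are not aware of an evaluation of $\rse$ beyond \cite{SL22,SL24}.

This article improves \cite{SL24} in three respects.
\begin{enumerate}
\item We give an exact formula for $\rse$ on every finite network, with arbitrary user preferences. It also covers locally finite infinite networks when the dominant platform has the higher interaction quality (Proposition~\ref{exact}). This step adapts the cohesion argument of \cite{morris} and the line sweep used for pricing with externalities in \cite{chen}.
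\item On block models of bounded mean degree, with the sender in the giant component, we prove that $\rse=0$ with high probability exactly when $p\lambda\ge1$ (Proposition~\ref{sparse}). The closest earlier statement \cite[Prop.~8]{SL24} is a sufficient condition for infinite regular trees. It restricts the competitor's quality and, as noted there, does not carry over to finite trees. Our threshold holds for any fixed quality of the competitor.
\item On block models of growing degree, with qualities scaled inversely to the degree, we determine $\rse$ asymptotically (Propositions~\ref{slow} and~\ref{dense}, the latter for identical users). For weakly linked dense communities, we obtain a closed formula, and a necessary and sufficient condition in place of \cite[Prop.~10]{SL24} (Proposition~\ref{weak}).
\end{enumerate}

We first recall the model and solve it on a general network. After discussing its assumptions, we turn to block models in order of increasing density, and then to the role of sympathizers. Supporting lemmata are in the Appendices.

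\section{Model}

\subsection{News Information from Sender}

We use the model of \cite{SL24}. The world state is $1$ with probability $\mu$ and $0$ otherwise. User $i$ earns $c_i$ for correctly guessing $0$ and $1-c_i$ for correctly guessing $1$, where $0<\mu<c_i<1/2$. Users are \emph{identical} if all $c_i$ equal a common $c$, in which case we drop the index.

The sender $S$ commits to a deceitfulness $\beta\in[0,1]$. It always reports $1$ in state $1$, and it reports $1$ with probability $\beta$ in state $0$. The report is thus $1$ with probability
\[
x(\beta)=\mu+(1-\mu)\beta .
\]
User $i$ follows a report that reaches her if $\beta\le\beta_i':=\frac{\mu(1-c_i)}{(1-\mu)c_i}$, and guesses $0$ in all other cases. Receiving the report raises her expected payoff by
\[
\gamma_i(\beta)=[\mu-c_i\,x(\beta)]_+<\mu .
\]
The sender's utility is the expected number of users who guess $1$.

\subsection{Social Interaction and Platform Adoption}

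The sender and the users are the vertices $V$ of a locally finite friendship graph $G$. Each friend on the same platform is worth $b_\A>0$ on the dominant platform $\A$ and $b_\B\ge0$ on the alternative $\B$. Let $X\ni S$ be the set of vertices on the sender's platform. Let $d_X(i)$ be the length of a shortest path from $S$ to $i$ whose vertices, except possibly $i$, lie in $X$. On that platform, user $i$ receives the report with probability $p^{d_X(i)}$, where $p\in(0,1)$ is fixed and $p^\infty=0$. Define the \emph{reach}
\[
R_\beta(X)=\sum_{i\in X\setminus\{S\}:\ \beta\le\beta_i'}p^{d_X(i)},\qquad R(X)=R_0(X).
\]
It is nondecreasing in $X$.

All users start on $\A$. If the sender stays there, so do they, and its utility is $U_\A(\beta)=x(\beta)R_\beta(V)$. Suppose instead that $X\ni S$ is the set currently on $\B$. The social cost of $\B$ to user $i$ is
\[
s_i(X)=b_\A\,\#\{\text{friends of $i$ outside }X\}-b_\B\,\#\{\text{friends of $i$ in }X\}.
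\]
We say that $i$ is \emph{willing} at $X$ if she has a friend in $X$ and
\begin{equation}\label{willing}
\gamma_i(\beta)\,p^{d_X(i)}\ge s_i(X).
\end{equation}
In each round of the adoption process, the willing users choose $\B$. Call $X\ni S$ \emph{closed} if no user outside $X$ is willing at $X$.

Willingness is preserved when $X$ grows or $\beta$ decreases, and it is witnessed by finitely many vertices of $X$. Hence the process increases from $\{S\}$ to the \emph{smallest closed set}, which we denote by $X(\beta)$. The sender's utility on $\B$ is $U_\B(\beta)=x(\beta)R_\beta(X(\beta))$, and $U_\B^*=\sup_\beta U_\B(\beta)$.

\section{Strictest Effective Regulation}

Platform $\A$ imposes a cap $\beta\le\rho_\A$, while $\B$ imposes none. The sender stays if some permitted $\beta$ gives $U_\A(\beta)\ge U_\B^*$.

\begin{definition}
The strictest regulation that retains the sender is
\[
\rse=\min\{\rho\in[0,1]:U_\A(\rho)\ge U_\B^*\}.
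\]
\end{definition}

If $R(V)=\infty$, then $\rse=0$. Otherwise, the minimum exists because $U_\A$ is upper semicontinuous and $U_\B\le U_\A$. The cap $\rse$ is effective, meaning that it lowers the sender's deceitfulness, when $U_\B^*<\max U_\A$. We keep the symbol in the remaining case, where no effective cap exists. For identical users and $0<R(V)<\infty$, the definition gives \cite[Prop.~2]{SL24}:
\begin{equation}\label{old}
\rse=\frac1{1-\mu}\Big[\frac{U_\B^*}{R(V)}-\mu\Big]_+ .
\end{equation}

Define the \emph{tolerance} $\tau_i(X)$ as the largest $\beta\in[0,1]$ for which $i$ is willing at $X$, or $-\infty$ if there is none. For a user with a friend in $X$, it equals $1$ if $s_i(X)\le0$, and otherwise it equals
\[
\frac{\mu(1-c_i)-s_i(X)\,p^{-d_X(i)}}{(1-\mu)c_i}
\]
whenever this number is nonnegative.

The \emph{sweep} starts from $X_0=\{S\}$ and $\beta_0=1$. At step $t$, it picks a user $i_t\notin X_{t-1}$ of largest tolerance at $X_{t-1}$, and sets
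\[
X_t=X_{t-1}\cup\{i_t\},\qquad \beta_t=\min\{\beta_{t-1},\tau_{i_t}(X_{t-1})\}.
\]
It stops when no remaining user has nonnegative tolerance.

\begin{prop}\label{exact}
Suppose that $G$ is finite, or that $b_\A>b_\B$. The $c_i$ are arbitrary.
\begin{enumerate}
\item The sweep stops after finitely many steps, and $X(0)$ is finite.
\item User $i$ belongs to $X(\beta)$ if and only if
\begin{equation}\label{minmax}
\beta\le\beta_i^*:=\min_{Y\ni i}\ \sup_{j\in Y}\ \tau_j(V\setminus Y),
\end{equation}
where $Y$ ranges over sets of users. Moreover, $\beta^*_{i_t}=\beta_t$, and $\beta_i^*=-\infty$ for users that are never picked.
\item $U_\B^*$ is the maximum of $U_\B$ over the finite set $\mathcal B=\{0\}\cup\{\beta_i^*,\beta_i':i\in X(0)\setminus\{S\}\}$. For identical users and $0<R(V)<\infty$,
\begin{equation}\label{formula}
\rse=\frac1{1-\mu}\max_t\Big[x(\min\{\beta_t,\beta'\})\frac{R(X_t)}{R(V)}-\mu\Big]_+ .
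\end{equation}
\end{enumerate}
With $n$ users and $m$ edges, $\rse$ can be computed in $O(n(n+m))$ arithmetic operations, for identical or heterogeneous users.
\end{prop}

\begin{proof}
We first show that the sweep stops, which is clear if $G$ is finite. Otherwise, choose $K$ with $\mu p^K\le b_\A-b_\B$. Consider a picked user with $d_V(i)\ge K$. She has $N\ge1$ friends in the current set and $N'$ friends outside it. If $N'\ge N$, her social cost is at least $b_\A-b_\B>\gamma_i(0)p^K$, which contradicts willingness. So adding her strictly lowers the number of edges leaving the current set. This number starts finite, is nonnegative, and can be raised only by the finitely many users with $d_V(i)<K$, each by at most her degree. Hence the sweep stops.

Fix $\beta$, and let $t$ be the last index with $\beta_t\ge\beta$. Each $i_u$ with $u\le t$ is willing at $X_{u-1}$, so $X_t\subseteq X(\beta)$ by induction. By the choice of $t$, every user outside $X_t$ has tolerance below $\beta$ at $X_t$. So $X_t$ is closed, and $X(\beta)=X_t$. This completes 1).

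If a set $Y\ni i_t$ had $\sup_{j\in Y}\tau_j(V\setminus Y)<\beta_t$, then $V\setminus Y$ would be closed at $\beta_t$, contradicting $i_t\in X(\beta_t)$. Conversely, choose $u\le t$ with $\tau_{i_u}(X_{u-1})=\beta_t$. Then $Y=V\setminus X_{u-1}$ attains the value $\beta_t$. For a user who is never picked, take the complement of the final set. This proves 2).

By 2), $R_\beta(X(\beta))$ is constant on each interval $(u,v]$ between consecutive points of $\mathcal B$, and it vanishes beyond the last point. Since $x$ increases, $U_\B$ is maximized on $\mathcal B$. For identical users, $X_t\subseteq X(\min\{\beta_t,\beta'\})$, and every $\beta\le\beta'$ has $X(\beta)=X_t$ for some $t$ with $\beta\le\beta_t$. Thus $U_\B^*=\max_t x(\min\{\beta_t,\beta'\})R(X_t)$, and \eqref{old} gives \eqref{formula}.

Each step of the sweep and each evaluation of $U_\B$ takes one breadth-first search. Finally, $U_\A$ is affine between consecutive values $\beta_i'$, so $\rse$ is found by scanning these intervals.
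\end{proof}

Formula \eqref{minmax} extends the blocking clusters of \cite{morris}. A user stays exactly when she belongs to a set whose members would all stay even if everyone else had left. Part 1), which uses the edge-counting argument of \cite{morris}, also removes acyclicity from the convergence result \cite[Prop.~1]{SL24}.

\section{Discussion of Model Assumptions}

\subsection{Conventions}
As in the calculations of \cite{SL24}, the sender counts as a friend, and ties are resolved in favor of its platform. We use $p^{d_X(i)}$ throughout. The chain and tree examples of \cite{SL24} lower the exponent by one, and Proposition~\ref{exact} holds for that convention with the same shift in the formulas.

\subsection{Scaling of Interaction Quality}
The value of news is less than $\mu$, whereas social payoffs grow with the degree. To keep the two comparable when degrees diverge, we let $b_\A$ and $b_\B$ scale inversely with the degree. The same product of degree and $b_\A$ governs \cite[Prop.~10]{SL24}. No scaling is needed for bounded degrees.

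\section{Applications to Stochastic Block Models}

There are $n$ users in a fixed number of communities $V_1,\dots,V_M$, whose sizes satisfy $n_J/n\to\pi_J>0$. Users in $V_J$ and $V_L$ are friends independently with probability $\theta_{JL}=\theta_{LJ}$. The sender is linked as an additional member of community $1$. We write ``w.h.p.'' for ``with probability tending to one as $n\to\infty$.'' Throughout, $\kappa$ is a fixed symmetric nonnegative irreducible matrix with positive diagonal.

\subsection{Bounded Degrees}

Let $\theta_{JL}=\kappa_{JL}/n$, and suppose that the Perron eigenvalue $\lambda$ of the matrix $(\kappa_{JL}\pi_L)$ exceeds $1$. Let $\mathcal G$ be the event that the sender lies in the largest component. Let $\mathcal T$ be the branching tree with a root of type $1$, in which a vertex of type $J$ has independent Poisson$(\kappa_{JL}\pi_L)$ numbers of children of each type $L$. We use three known facts.

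\begin{itemize}
\item[(F1)] The largest component has $\Theta(n)$ vertices w.h.p. For each fixed $t$, the ball of radius $t$ around $S$ and the indicator of $\mathcal G$ converge jointly in law to the first $t$ generations of $\mathcal T$ and the indicator of $\{|\mathcal T|=\infty\}$. The last event has positive probability \cite[Secs.~3.1, 9]{BJR}, \cite[Chs.~2--3]{hofstad}.
\item[(F2)] For each $\epsilon>0$, all but $o_P(n^2)$ pairs of vertices in the largest component are within distance $(1+\epsilon)\log_\lambda n$ \cite[Sec.~3.5]{BJR}.
\item[(F3)] Almost surely on $\{|\mathcal T|=\infty\}$, the size of generation $t$ divided by $\lambda^t$ has a positive limit \cite{KS}.
\end{itemize}

Let $\underline\beta$ be the infimum of $\beta_i'$ over all users and all $n$. Note that $\underline\beta\ge\mu/(1-\mu)>0$.

\begin{prop}\label{sparse}
In this setting, fix any $b_\A>0$ and $b_\B\ge0$. The $c_i$ are arbitrary.
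\begin{enumerate}
\item If $p\lambda\ge1$, then $\Pr(\rse=0\mid\mathcal G)\to1$.
\item If $p\lambda<1$, then $\liminf_n\Pr(\rse>\rho\mid\mathcal G)>0$ for every $\rho\in[0,\underline\beta)$.
\item If $p\lambda<1$, users are identical and $b_\A>b_\B$, then the law of $\rse$ given $\mathcal G$ converges to the law of \eqref{formula} on $\mathcal T$ given $|\mathcal T|=\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
1) We have $U_\A(0)=\mu R(V)$ and $U_\B^*\le R(X(0))$. It therefore suffices to show that $R(X(0))/R(V)\to0$ in probability given $\mathcal G$. Put $a=\log_\lambda(p\lambda)\in[0,1)$.

Suppose $a>0$. The sender is exchangeable with the members of $V_1$. By (F1) and (F2), given $\mathcal G$, w.h.p.\ $\Theta(n)$ users lie within distance $(1+\epsilon)\log_\lambda n$ of it. Hence $R(V)=\Omega(n^{a-\epsilon(1-a)})$ w.h.p., for every $\epsilon>0$. Lemma~\ref{reach} in Appendix~A gives $R(X(0))=O_P(n^{a-\epsilon_0})$ for some $\epsilon_0>0$, and we take $\epsilon<\epsilon_0$.

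Suppose $a=0$. By (F3), the reach of $\mathcal T$ is almost surely infinite on $\{|\mathcal T|=\infty\}$. By (F1), $R(V)\to\infty$ in probability given $\mathcal G$. Lemma~\ref{reach} gives $R(X(0))=O_P(1)$.

2) Let $\ell_S$ be the number of friends of the sender who have degree one. They move for every $\beta$, so $U_\B^*\ge x(\underline\beta)p\,\ell_S$. Therefore $\rse>\rho$ whenever
\begin{equation}\label{leaves}
x(\underline\beta)\,p\,\ell_S>x(\rho)R(V).
\end{equation}
By the path count \eqref{paths} in Appendix~A, the expected contribution to $R(V)$ from distances above $t$ tends to zero as $t\to\infty$, uniformly for large $n$. With (F1), this shows that $(\ell_S,R(V),1_{\mathcal G})$ converges in law to its counterpart on $\mathcal T$.

On $\mathcal T$, the reach is $p\ell_S+R'$, where $R'<\infty$ comes from the children of the root that have children, and from their descendants. By Poisson thinning, $\ell_S$ is Poisson with positive mean and is independent of $(R',1\{|\mathcal T|=\infty\})$. Since $x(\underline\beta)>x(\rho)$, survival and \eqref{leaves} hold together with positive probability. As \eqref{leaves} is an open condition, the claim follows.

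3) By Proposition~\ref{exact}, $X(0)$ is finite on $\mathcal T$. If it lies within distance $t-2$ of the root, the sweep reads only the ball of radius $t$. Letting $t\to\infty$ in (F1), we see that $U_\B^*$ converges jointly with $R(V)$ and $1_{\mathcal G}$. The expression \eqref{old} is continuous where $R(V)>0$.
\end{proof}

Part 1) does not require migration to be small. If $b_\B\ge Kb_\A$, every user of degree at most $K+1$ moves as soon as one friend does. Platform $\A$ prevails because a positive density of users are held in place by friends who have no other friend. A path of length $t$ avoids these users with probability exponentially small in $t$, up to an error of $O(t^2/n)$. When $p\lambda\ge1$, most of the sender's reach comes from long paths, so their loss outweighs any gain from deceit.

\subsection{Slowly Growing Degrees}

\begin{prop}\label{slow}
Let $\theta_{JL}=\omega\kappa_{JL}/n$, where $\omega\to\infty$ and $\omega=n^{o(1)}$. Let $b_\A=\hat b_\A/\omega$ and $b_\B=\hat b_\B/\omega$ with fixed $\hat b_\A>0$ and $\hat b_\B\ge0$. Then $\rse=0$ w.h.p., for arbitrary $c_i$.
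\end{prop}

\begin{proof}
Choose $\alpha>0$ such that all expected degrees exceed $3\alpha\omega$ for large $n$. Fix $K$ with $\mu p^{K+1}<\alpha\hat b_\A/2$, and let $B_t$ be the ball of radius $t$ around $S$.

The expected number of paths of length at most $K+1$ from $S$ is $O(\omega^{K+1})$. Given such a path, its endpoint has degree below $\alpha\omega$ with probability $e^{-\Omega(\omega)}$, by Chernoff's bound. The expected number of cycles of length at most $2K+3$ within distance $K+1$ of $S$ is $O(\omega^{3K+4}/n)$. So w.h.p.\ $B_{K+1}$ induces a tree, and all its vertices have degree at least $\alpha\omega$ in $G$.

A user at distance $K+1$ then has exactly one friend in $B_K$, and for large $n$
\[
s_i(B_K)\ge\frac{\hat b_\A(\alpha\omega-1)-\hat b_\B}{\omega}>\mu p^{K+1}.
\]
Thus $B_K$ is closed for every $\beta$, and $U_\B^*\le|B_K|$. Successive levels of the tree grow by a factor of at least $\alpha\omega-1\ge2$. Hence $U_\A(0)\ge\mu p^{K+1}(\alpha\omega-1)|B_K|/2>U_\B^*$ for large $n$.
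\end{proof}

\subsection{Polynomial Degrees}

We now allow the $\theta_{JL}$ to depend on $n$ arbitrarily. Put $D_J=\sum_Ln_L\theta_{JL}$ and $D=\max_JD_J$. We assume that users are identical and that, for some fixed $\epsilon\in(0,1]$,
\begin{equation}\label{regime}
n\theta_{JJ}\ge n^\epsilon\ \text{ for all }J,\qquad (b_\A+b_\B)D=O(1).
\end{equation}
Nothing further is assumed about the links between communities. Let $\Delta=\lfloor1/\epsilon\rfloor+1$ and $T=M(\Delta+1)+1$.

Communities need not move as units. We will show that the outcome is instead described by one radius per community. For $k\in\{0,\dots,T\}^M$, let $Z_0(k)=\{S\}$ and
\[
Z_t(k)=Z_{t-1}(k)\cup\bigcup_{J:\,k_J\ge t}\{i\in V_J:\ i\text{ has a friend in }Z_{t-1}(k)\}.
\]
This is a breadth-first search that may enter community $J$ only up to time $k_J$. Write $Z(k)=Z_T(k)$, and call the numbers $z_{t,J}(k)=|Z_t(k)\cap V_J|$ the \emph{shell table}. The size of this table does not depend on $n$.

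\begin{definition}
A \emph{reduced model} consists of costs $\bar s_J(k)$, nonincreasing in $k$, and relative reaches $\bar r(k)\in[0,1]$. For $\beta\le\beta'$, let
\[
\Gamma_\beta(k)_J=\max\big(\{0\}\cup\{1\le t\le T:\gamma(\beta)p^t\ge\bar s_J(k)\}\big).
\]
The map $\Gamma_\beta$ is monotone, so its iterates from $0$ reach a fixed point $k(\beta)$ within $MT$ steps. The \emph{value} of the reduced model is
\begin{equation}\label{value}
\frac1{1-\mu}\sup_{0\le\beta\le\beta'}\big[x(\beta)\,\bar r(k(\beta))-\mu\big]_+ .
\end{equation}
\end{definition}

A table $z$ that is nondecreasing in $t$ and $k$ defines the reduced model
\begin{equation}\label{table}
\bar s_J(k)=b_\A D_J-(b_\A+b_\B)\sum_L\theta_{JL}z_{T,L}(k),\qquad
\bar r(k)=\frac{R^z(k)}{R^z(T,\dots,T)},
\end{equation}
where $R^z(k)=\sum_J\sum_{t=1}^Tp^t\,(z_{t,J}(k)-z_{t-1,J}(k))$. We denote its value by $\rho(z)$. The denominator is positive as soon as $z_{1,1}(T,\dots,T)>0$.

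We also define a deterministic table $\bar z$. With the convention $0^0=1$, let
\[
F_J(v)=1-(1-\theta_{1J})\prod_L(1-\theta_{JL})^{v_L}.
\]
Set $\bar z_{0,J}(k)=0$. For $1\le t\le k_J$, set
\begin{equation}\label{recursion}
y_{t,J}(k)=n_JF_J(\bar z_{t-1}(k)),\qquad \bar z_{t,J}(k)=\lfloor y_{t,J}(k)\rfloor .
\end{equation}
For $t>k_J$, set $\bar z_{t,J}(k)=\bar z_{t-1,J}(k)$. By induction on $t$, this table is nondecreasing in $t$ and $k$. We say that there is \emph{no bottleneck} if $\min\{y,1/y\}\to0$ for each of the finitely many numbers $y=y_{t,J}(k)$. In words, no community is entered by a number of users of order one.

\begin{prop}\label{dense}
Assume identical users and \eqref{regime}.
\begin{enumerate}
\item For a constant $C$, w.h.p.\ $|\rse-\rho(z)|\le C\sqrt{(\log n)/D}$, where $z$ is the shell table of $G$.
\item If there is no bottleneck, then $\rse-\rho(\bar z)\to0$ in probability.
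\end{enumerate}
\end{prop}

\begin{proof}
For fixed $\Delta\ge2$, the random graph $G(m,\theta)$ has diameter at most $\Delta$ w.h.p.\ if $\theta^\Delta m^{\Delta-1}-2\log m\to\infty$ \cite{bollobas}. Since $\epsilon\Delta>1$, w.h.p.\ every community induces a subgraph of diameter at most $\Delta$. Also, the sender has a friend in $V_1$ w.h.p. On these events, Lemmata~\ref{shell} and~\ref{stable} in Appendix~B apply. Lemma~\ref{shell} shows that the relative reach in \eqref{table} equals $R(Z(k))/R(V)$ exactly.

It remains to compare the costs. The set $Z(k)$ depends on the graph, so we remove one user at a time. Fix $k$ and $i\in V_J$, and let $Z^i(k)$ be the result of the same search in $G-i$. This set is independent of the edges at $i$. Given $G-i$, the cost $s_i(Z^i(k))$ is a sum of independent terms bounded by $b:=b_\A+b_\B$. Its variance is at most $b^2(D+1)$, and its mean is
\[
b_\A D_J-b\sum_L\theta_{JL}|Z^i(k)\cap V_L|+O(b).
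\]
Since $D\gg\log n$, Bernstein's inequality bounds the deviation by $O(b\sqrt{D\log n})$ with probability at least $1-n^{-2}$. We take a union bound over the $n(T+1)^M$ pairs $(i,k)$.

If $i\notin Z(k)$, the search never uses $i$, so $Z^i(k)=Z(k)$. Therefore, w.h.p., for all $k$, $J$ and $i\in V_J\setminus Z(k)$,
\[
|s_i(Z(k))-\bar s_J(k)|=O\big(b\sqrt{D\log n}\big)=O\big(\sqrt{(\log n)/D}\big).
\]
Lemma~\ref{stable} now gives 1).

For 2), Lemma~\ref{counts} gives $z=(1+o_P(1))\bar z$ entrywise. Replacing $z$ by $\bar z$ changes the costs by $o_P(bD)=o_P(1)$. It changes $\bar r$ by $o_P(1)$ too, because $R^z(k)=\sum_J\big(p^Tz_{T,J}(k)+(1-p)\sum_{t<T}p^tz_{t,J}(k)\big)$ is a positive combination of the entries. Apply Lemma~\ref{stable} again.
\end{proof}

Although the set of migrants can jump as the parameters vary, Proposition~\ref{dense} needs no genericity condition on $p$, $b_\A$ or $b_\B$.

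If $\theta_{JL}=\omega\kappa_{JL}/n$ with $\omega\ge n^\epsilon$, every nonzero $y_{t,J}(k)$ is $\Omega(\omega)$, so there is no bottleneck. For this family, with qualities proportional to $1/\omega$, Propositions~\ref{sparse}--\ref{dense} thus cover constant, subpolynomial and polynomial $\omega$.

\subsection{Weakly Linked Communities}

We now solve the recursion for the large-network form of the examples in \cite{SL24}. Let $H$ be any fixed connected graph on $\{1,\dots,M\}$. Assume that
\begin{equation}\label{weakregime}
\begin{gathered}
\theta_{JJ}\in(0,1]\text{ is fixed},\qquad nb_\A\to\hat b_\A>0,\qquad nb_\B\to\hat b_\B\ge0,\\
n^{-2}\ll\theta_{JL}\ll n^{-3/2}\text{ on edges of }H,\qquad\theta_{JL}=0\text{ for other }J\ne L.
\end{gathered}
\end{equation}
Put $\sigma_J=\pi_J\theta_{JJ}\hat b_\A$ and $\sigma_0=\pi_1\theta_{11}\big(\hat b_\A-\theta_{11}(\hat b_\A+\hat b_\B)\big)$.

For $\gamma\ge0$, let $h_J(\gamma)$ be the least length $h$ of a path $1=J_0,\dots,J_h=J$ in $H$ with $\gamma p^{2u+1}\ge\sigma_{J_u}$ for all $0\le u\le h$. It is $\infty$ if there is no such path. Let $Q(\gamma)=0$ if $\gamma p<\sigma_1$, and otherwise
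\[
Q(\gamma)=\pi_1\theta_{11}p+\pi_1(1-\theta_{11})p^2\,1\{\gamma p^2\ge\sigma_0\}+\sum_{J\ne1}\pi_Jp^{2h_J(\gamma)+1}.
\]
The following proposition is derived in Appendix~C.

\begin{prop}\label{weak}
For identical users under \eqref{weakregime}, in probability,
\[
\rse\to\frac1{1-\mu}\sup_{0\le\beta\le\beta'}\Big[x(\beta)\frac{Q(\gamma(\beta))}{Q(\infty)}-\mu\Big]_+ .
\]
In particular, let $H$ be the chain $1,2,\dots,M$, let all $\theta_{JJ}=1$, and put $R_J=\pi_Jp^{2J-1}$. Then the limit is zero if and only if
\begin{equation}\label{chain}
\max_{L\le J}\frac{\sigma_L}{p^{2L-1}}\ \ge\ \mu(1-c)-\mu c\,\frac{\sum_{L>J}R_L}{\sum_{L\le J}R_L}\qquad\text{for all }J.
\end{equation}
\end{prop}

For the same chain, the condition of \cite[Prop.~10]{SL24} has, in the limit, the same right side. Its left side is $\sigma_1/p$ for $J=1$ and $\sigma_J/p^{2J-2}$ for $J\ge2$. It is therefore sufficient, but it is not necessary, for two reasons.

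First, the users who bridge two communities are one step closer to the sender than the rest of their community. They can move while the rest stay, even in a clique, so the binding constraint has one more factor of $p$. For two equal cliques with $\mu=0.2$, $c=0.3$ and $p=0.9$, the exact threshold on $\sigma_1=\sigma_2$ is $0.10206$, whereas the earlier condition requires $0.1134$.

Second, the maximum in \eqref{chain} accounts for a resistant community shielding all those behind it. For example, \eqref{chain} holds whenever $\sigma_1\ge\mu(1-c)p$, however small the other $\sigma_J$ are.

\section{The Role of Sympathizers}

Users with small $c_i$ value the sender's reports more, and are called sympathizers in \cite{SL24}. Proposition~\ref{exact} gives their exact effect for any placement in a finite network.

On large sparse networks, this effect can disappear. The proofs of Proposition~\ref{sparse}, part 1), and of Proposition~\ref{slow} use the preferences only through $\gamma_i(\beta)<\mu$ and $\beta_i'\ge0$. Their conclusions thus hold even if the $c_i$ are chosen after the graph is drawn. In those regimes, w.h.p.\ no placement of sympathizers prevents the platform from enforcing truthfulness.

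\section{Discussion and Conclusion}

The strictest effective regulation can be computed exactly on any finite network, and its behavior on large block models depends on their density. With bounded degrees and a sender in the giant component, the product $p\lambda$ alone decides whether truthfulness is enforceable w.h.p. With polynomial degrees, the interaction qualities matter, and migration proceeds by distance shells.

Several questions remain. Proposition~\ref{sparse} is asymptotic for fixed qualities, and our bounds require very large $n$ when $b_\A$ is small or $b_\B/b_\A$ is large. For $p\lambda<1$, we have not identified the limit law when $b_\A\le b_\B$. Finally, when communities are joined by a bounded expected number of edges, as in the simulations of \cite{SL24}, Proposition~\ref{exact} and part 1) of Proposition~\ref{dense} apply, but we do not give a deterministic limit.

\section*{Appendices}

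\subsection*{A. Lemmata for Proposition~\ref{sparse}}

Let $\lambda_n=\lambda\max_Ln_L/(n\pi_L)$, so that $\lambda_n\to\lambda$. Summing over sequences of communities and using a positive Perron eigenvector, we obtain, with $C$ independent of $t$ and $n$,
\begin{equation}\label{paths}
\E\,\#\{\text{paths of length $t$ from }S\}\le C\lambda_n^t .
\end{equation}

Fix an integer $\ell$ with $\ell b_\A>2b_\B+\mu$. An \emph{anchor} is a user of degree $\ell+2$ such that at least $\ell$ of her friends are users of degree one.

\begin{lemma}\label{anchor}
No anchor belongs to $X(0)$.
\end{lemma}

\begin{proof}
Let $Y$ consist of the anchor and $\ell$ such friends. These friends have no friend outside $Y$. The anchor has social cost $\ell b_\A-2b_\B>\mu$ at $V\setminus Y$. So $V\setminus Y$ is closed.
\end{proof}

\begin{lemma}\label{reach}
Let $p\lambda\ge1$ and $a=\log_\lambda(p\lambda)$. If $a=0$, then $R(X(0))=O_P(1)$. If $a>0$, then $R(X(0))=O_P(n^{a-\epsilon_0})$ for some $\epsilon_0>0$.
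\end{lemma}

\begin{proof}
Let $W_t$ count the induced paths of length $t$ from $S$ that have no anchor in their interior. A shortest path within $X(0)$ is induced, and it avoids anchors by Lemma~\ref{anchor}. Hence, for every $K$,
\begin{equation}\label{split}
R(X(0))\le\sum_{t=1}^Kp^tW_t+np^K .
\end{equation}

Let $\mathcal E$ be the event that every community contains at least $\alpha n$ isolated users. The number of isolated users in each community has mean $\Theta(n)$ and variance $O(n)$. So $\mathcal E$ holds w.h.p.\ for a small fixed $\alpha>0$.

Fix distinct vertices $S=v_0,v_1,\dots,v_t$, and let $\Pi$ be their set. Condition on their forming an induced path, and also on $G-\Pi$. The edges between $\Pi$ and its complement remain independent, with their original probabilities. Under this conditioning, $\mathcal E$ can occur only if each community has at least $\alpha n$ users isolated in $G-\Pi$, so assume that this is the case.

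For $1\le u<t$, let $A_u$ be the event that $v_u$ has exactly $\ell$ friends outside $\Pi$, all isolated in $G-\Pi$. These events depend on disjoint sets of edges, so they are independent. With $\kappa_-=\min_J\kappa_{JJ}$ and $\kappa_+=\max_{J,L}\kappa_{JL}$, each has probability at least
\[
\binom{\lceil\alpha n\rceil}{\ell}\Big(\frac{\kappa_-}n\Big)^{\ell}\Big(1-\frac{\kappa_+}n\Big)^n\ge\delta
\]
for large $n$, where $\delta\in(0,1)$ is a constant.

The probability that some vertex outside $\Pi$ has two friends in $\Pi$ is at most $n\binom{t+1}2(\kappa_+/n)^2\le\kappa_+^2t^2/n$. If there is no such vertex and $A_u$ occurs, then $v_u$ is an anchor. Summing over the sequences $v_1,\dots,v_t$ and using \eqref{paths},
\begin{equation}\label{Wt}
\E[W_t1_{\mathcal E}]\le C\lambda_n^t\big((1-\delta)^{t-1}+\kappa_+^2t^2/n\big).
\end{equation}

Take $K=\lceil(1+\eta)\log_\lambda n\rceil$ with $0<\eta\le1$. Then $np^K\le n^{a-\eta(1-a)}$. The second term of \eqref{Wt} contributes at most $n^{(1+\eta)a-1+o(1)}$ to the expectation of \eqref{split} on $\mathcal E$. Both exponents are less than $a$, because $a<1$.

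If $a=0$, the first term of \eqref{Wt} contributes $O(1)$, since $p\lambda_n(1-\delta)\le1-\delta/2$ for large $n$. If $a>0$, decrease $\delta$ so that $a':=\log_\lambda(p\lambda(1-\delta))>0$. The first term then contributes at most $n^{(1+\eta)a'+o(1)}$. As $a'<a$, we may choose $\eta$ with $(1+\eta)a'<a$. Markov's inequality and $\Pr(\mathcal E)\to1$ finish the proof.
\end{proof}

\subsection*{B. Lemmata for Proposition~\ref{dense}}

\begin{lemma}\label{shell}
Suppose that each community induces a subgraph of diameter at most $\Delta$. Then each user $i\in Z(k)$ enters the search at time $d_{Z(k)}(i)\le T-1$. Each $i\in V_J\setminus Z(k)$ with a friend in $Z(k)$ satisfies $k_J<d_{Z(k)}(i)\le T$. The sets $Z_t(k)$ are nondecreasing in $k$, and $Z(T,\dots,T)$ is the component of $S$.
\end{lemma}

\begin{proof}
Monotonicity follows by induction on $t$. A user who enters at time $t\ge2$ has a friend who entered at time $t-1$, since otherwise she would have entered earlier. So the entry times form an initial segment of the positive integers.

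If community $J$ is first entered at time $t_J$, then either $k_J<t_J+\Delta$, or all of $V_J$ has entered by time $t_J+\Delta$. Each community thus accounts for at most $\Delta+1$ entry times. The last entry occurs by time $M(\Delta+1)=T-1$.

A user in $Z_t(k)$ has $d_{Z(k)}\le t$. Conversely, we show by induction on $t$ that a user $i\in V_J$ with $d_{Z(k)}(i)=t\le k_J$ belongs to $Z_t(k)$. Her predecessor on a shortest path is either $S$ or a user of $Z(k)$ at distance $t-1$. Such a user has distance at most her entry time, and hence at most her own radius. So the predecessor lies in $Z_{t-1}(k)$, and $i\in Z_t(k)$. The remaining claims follow.
\end{proof}

\begin{lemma}\label{stable}
Suppose that users are identical, $R(V)>0$, and the hypothesis of Lemma~\ref{shell} holds. Suppose that a reduced model satisfies
\[
|s_i(Z(k))-\bar s_J(k)|\le\eta,\qquad\Big|\frac{R(Z(k))}{R(V)}-\bar r(k)\Big|\le\eta
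\]
for all $k$, $J$ and $i\in V_J\setminus Z(k)$. Put $\delta=\eta p^{-T}/((1-\mu)c)$. Then, for $\delta\le\beta\le\beta'$,
\begin{equation}\label{sandwich}
X(\beta)\subseteq Z(k(\beta-\delta)),\qquad Z(k(\beta))\subseteq X(\beta-\delta).
\end{equation}
Moreover, the value \eqref{value} differs from $\rse$ by at most $\delta+\eta/(1-\mu)$.
\end{lemma}

\begin{proof}
By the choice of $\delta$, we have $\gamma(\beta-\delta)p^t\ge\gamma(\beta)p^t+\eta$ for all $t\le T$.

Let $k=k(\beta-\delta)$, and let $i\in V_J\setminus Z(k)$ have a friend in $Z(k)$. By Lemma~\ref{shell}, $t=d_{Z(k)}(i)$ lies in $(k_J,T]$. Since $k$ is a fixed point of $\Gamma_{\beta-\delta}$,
\[
\gamma(\beta)p^t\le\gamma(\beta-\delta)p^t-\eta<\bar s_J(k)-\eta\le s_i(Z(k)).
\]
So $Z(k)$ is closed at $\beta$, which proves the first inclusion.

For the second, let $X=X(\beta-\delta)$. We have $Z(0)=\{S\}\subseteq X$, so it suffices to show that $Z(k)\subseteq X$ implies $Z(k')\subseteq X$ for $k'=\Gamma_\beta(k)$. We prove $Z_t(k')\subseteq X$ by induction on $t$. Let $i\in V_J\setminus Z(k)$ enter the search with radii $k'$ at time $t\le k'_J$. By the inductive hypothesis, she has a friend in $X$ and $d_X(i)\le t$. Also,
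\[
s_i(X)\le s_i(Z(k))\le\bar s_J(k)+\eta\le\gamma(\beta)p^t+\eta\le\gamma(\beta-\delta)p^t.
\]
She is therefore willing at the closed set $X$, so $i\in X$.

Finally, put $f(\beta)=R(X(\beta))/R(V)$ and $g(\beta)=\bar r(k(\beta))$, both in $[0,1]$. By \eqref{sandwich}, $f(\beta)\le g(\beta-\delta)+\eta$ and $g(\beta)\le f(\beta-\delta)+\eta$. Hence, for $\delta\le\beta\le\beta'$,
\[
x(\beta)f(\beta)\le x(\beta-\delta)g(\beta-\delta)+\eta+(1-\mu)\delta,
\]
and likewise with $f$ and $g$ exchanged. For $\beta<\delta$, both $x(\beta)f(\beta)-\mu$ and $x(\beta)g(\beta)-\mu$ are at most $(1-\mu)\delta$. Taking suprema in \eqref{old} and \eqref{value} gives the bound.
\end{proof}

\begin{lemma}\label{counts}
If there is no bottleneck, then for each $\eta>0$, w.h.p.\ $(1-\eta)\bar z\le z\le(1+\eta)\bar z$ entrywise.
\end{lemma}

\begin{proof}
It suffices to treat one $k$, which we omit from the notation. We use Sellke's threshold construction \cite{sellke}. Give the users independent uniform labels $\xi_i\in(0,1)$, and define
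\[
z_{t,J}=\#\{i\in V_J:\xi_i\le F_J(z_{t-1})\}\qquad(1\le t\le k_J),
\]
with $z_{t,J}=z_{t-1,J}$ for $t>k_J$. This has the law of the search. Indeed, in both processes, a user of $V_J$ enters at time $1\le k_J$ with probability $\theta_{1J}$. At times $2\le t\le k_J$, given the past, the remaining users of $V_J$ enter independently with probability $1-\prod_L(1-\theta_{JL})^{z_{t-1,L}-z_{t-2,L}}$.

We argue by induction on $t$. The function $F_J$ is nondecreasing, and $u\mapsto F_J(uv)$ is concave and nonnegative on $[0,\infty)$. So if $z_{t-1}$ is within a factor $1\pm\eta/2$ of $\bar z_{t-1}$, then $F_J(z_{t-1})$ is within the same factor of $y_{t,J}/n_J$. In that case, $z_{t,J}$ lies between the numbers of labels in $V_J$ below the two deterministic levels $(1\pm\eta/2)y_{t,J}/n_J$.

Along a subsequence, we may assume that $y_{t,J}\to0$ or $y_{t,J}\to\infty$. In the first case, $z_{t,J}=0=\bar z_{t,J}$ w.h.p.\ by Markov's inequality. In the second, Chebyshev's inequality for the two binomial counts places $z_{t,J}$ within a factor $1\pm\eta$ of $\bar z_{t,J}$ w.h.p.
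\end{proof}

\subsection*{C. Derivation of Proposition~\ref{weak}}

Condition \eqref{regime} holds with $\epsilon=1/2$ for large $n$, and then $T=4M+1$. Fix $k$. We claim that each entry $\bar z_{t,J}$ is either zero, \emph{small} (divergent but $o(\sqrt n)$), or \emph{large} (of order $n$). This follows by induction from \eqref{recursion}. For $t\le k_J$, there are four cases.
\begin{itemize}
\item If $J=1$ and $t=1$, then $y_{1,1}=\theta_{11}n_1$.
\item If $\bar z_{t-1,J}$ is small or large, then $y_{t,J}=(1-o(1))n_J$, because $\theta_{JJ}$ is fixed.
\item If $J\ne1$, $\bar z_{t-1,J}=0$, and some neighbor of $J$ in $H$ is large at time $t-1$, then $y_{t,J}$ is small, because $1\ll n^2\theta_{JL}\ll\sqrt n$ on the edges of $H$.
\item Otherwise, $y_{t,J}\le n\cdot o(n^{-3/2})\cdot o(\sqrt n)=o(1)$.
\end{itemize}
In particular, there is no bottleneck.

Community $1$ is large from time $1$ if $k_1\ge1$, and it is asymptotically complete from time $2$ if $k_1\ge2$. Any other community $J$ becomes large, and asymptotically complete, two steps after its first neighbor becomes large, provided that this time is at most $k_J$. That time is $2h+1$, where $h$ is the least length of a path $1=J_0,\dots,J_h=J$ in $H$ with $k_{J_u}\ge2u+1$ for all $u$. If there is no such path, $J$ never becomes large.

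It follows that $\bar z_{T,J}(k)/n_J$ has a limit $f_J(k)$, and that the reduced model of $\bar z$ converges to a reduced model with costs
\[
\bar s_J(k)=\pi_J\theta_{JJ}\big(\hat b_\A-(\hat b_\A+\hat b_\B)f_J(k)\big).
\]
By the proof of Proposition~\ref{dense}, this limit satisfies the hypotheses of Lemma~\ref{stable} with $\eta=o_P(1)$. So $\rse$ converges in probability to its value.

To find this value, write $\gamma=\gamma(\beta)$. The first iterate of $\Gamma_\beta$ gives the largest $k_J\le T$ with $\gamma p^{k_J}\ge\sigma_J$, or $k_J=0$ if there is none. Since $T\ge2M-1$, community $J$ then becomes large at time $2h_J(\gamma)+1$.

Later iterates raise only the radii of communities that already become large. Those radii did not restrict the search before the community became large, so raising them changes none of these times. The only remaining effect is on community $1$. If $k_1=1$ after the first iterate, then $f_1=\theta_{11}$, its cost falls to $\sigma_0$, and the rest of the community joins exactly when $\gamma p^2\ge\sigma_0$. If $k_1\ge2$ already, this inequality holds because $\sigma_0\le\sigma_1$. Hence $\bar r(k(\beta))=Q(\gamma)/Q(\infty)$, which proves the formula.

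For the chain of cliques, let $g_J$ be the left side of \eqref{chain}. Then $Q(\gamma)=\sum_JR_J1\{\gamma\ge g_J\}$, and $g_J$ is nondecreasing in $J$. As $\beta$ ranges over $[0,\beta']$, the value $\gamma$ ranges over $[0,\mu(1-c)]$ and $x(\beta)=(\mu-\gamma)/c$. The limit is therefore zero if and only if
\[
(\mu-g_J)\sum_{L\le J}R_L\le\mu c\sum_LR_L
\]
for every $J$ with $g_J\le\mu(1-c)$. For the other $J$, this inequality holds automatically. Rearranging gives \eqref{chain}.\qed

\end{document}
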